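# Sharp orders of ANOVA smoothing for mixed-integer two-stage stochastic programs in generic coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer linear two-stage programs with rational recourse matrices, relatively complete recourse, dual feasibility and $d\ge3$ independent random inputs. The integer variables may be unbounded. For Schwartz (for example normal) marginal densities, a fixed first-stage decision and almost every rotation of the inputs, all ANOVA terms of order at most $(d+2)/3$ have square integrable mixed first derivatives. A model with one binary variable shows that this bound is exact. If the continuous recourse variables have deterministic costs, the singularities lie on hyperplanes. For the class of such integrands with prescribed normals we find a necessary and sufficient geometric condition. It yields the order $d/2$ generically, and never more if the normals span $\mathbb R^d$. For log-concave marginals we derive error bounds for scrambled nets.

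## 1. Introduction

- Randomized Quasi-Monte Carlo (RQMC) methods profit from mixed first derivatives. Nonsmooth integrands lack them, but their low order ANOVA terms may have them. This is known for linear recourse (Leövey-Römisch 15, Heitsch-Leövey-Römisch 16), and for one kink or jump under a monotonicity condition (Griebel-Kuo-Sloan 13, He 19). Without monotonicity, integrating out a variable typically leaves singularities (Gilbert-Kuo-Sloan 21).

- For mixed-integer recourse, the main theorem of Leövey-Römisch 18 covers the terms of order at most two. It assumes finitely many integer decisions and uses a decomposition into polyhedra with no facet parallel to a coordinate axis. The closest earlier work, Leövey-Römisch 21, adds sufficient conditions for higher orders, again from a polyhedral decomposition.

- Such a decomposition need not exist when costs and right-hand sides are both random: Example 1 has a kink along a sphere. **Theorem 1** needs neither the decomposition nor bounded integer variables. Under assumptions (B1)–(B3) below, with Schwartz marginals, $d\ge3$, a fixed decision and almost every rotation, it gives the exact threshold $(d+2)/3$. For standard normal inputs and orders up to $d/3$, **Theorem 2** bounds the derivatives in mean square over rotations, with a constant independent of the dimension and the model.

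- For polyhedral singularities with prescribed normals, **Theorem 3** characterizes the derivatives that exist for the whole class of integrands. In view of Leövey-Römisch 21, we claim no priority for sufficient conditions up to order $d/2$ with smooth densities. The contributions here are the equivalence, the upper limit $d/2$, densities of bounded variation and unbounded integer variables.

- For log-concave marginals, **Theorem 4** gives scrambled nets the rate $n^{-1+\delta}$ on all terms up to order $\min\{d/2+1,d-2\}$ in the setting of Theorem 1. For polyhedral singularities in general position it reaches order $(2d+1)/3$.

## 2. Mixed-integer two-stage programs and their integrands

The task is to minimize over $x\in X$ the expectation of

$$f(\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-Vx),$$

$$\Phi(q,t)=\inf\{\langle q_1,y_1\rangle+\langle q_2,y_2\rangle: W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\},$$

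where $q=(q_1,q_2)$ and $h$ are affine on $\mathbb R^d$.

**Assumptions:**

**(B1)** $W=(W_1,W_2)$ is rational.

**(B2)** The second stage is feasible for all $(x,\xi)\in X\times\mathbb R^d$.

**(B3)** For every $\xi$ there is $v\le0$ with $W^\top v=q(\xi)$.

Fix a rational matrix $G$ such that $W_1y_1\le t$ is solvable exactly when $Gt\ge0$.

We do not impose assumption (B4) of Leövey-Römisch 18, which confines $y_2$ to a finite set. Together with (B2) it excludes jumps. Indeed, a nonconstant component of $Gh(\xi)$ could be sent to $-\infty$, making all of the finitely many $y_2$ infeasible. So feasibility of $y_2$ would not depend on $\xi$, and $f$ would be a finite minimum of continuous functions.

**Example 1.** Let $f(\xi)$ be the optimal value of

$$\min\Big\{-y_0+\sum_{i=1}^d(p_i-\xi_iw_i):\ |w_i|\le1-y_0,\ \ p_i\ge|w_i-\xi_i|-y_0,\ \ p_i\ge0,\ \ y_0\in\{0,1\}\Big\}.$$

The problem is always feasible and its relaxation is bounded, so (B1)–(B4) hold. The best value with $y_0=0$ is $-\sum_i\min\{\xi_i^2,1\}$. With $y_0=1$ it is $-1+\sum_i(|\xi_i|-1)_+$. The second minus the first is $\sum_i\min\{\xi_i^2,|\xi_i|\}-1$, which is negative exactly for $|\xi|<1$. Hence

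$$f(\xi)=-\sum_{i=1}^d\min\{\xi_i^2,1\}-(1-|\xi|^2)_+ .\tag{1}$$

For $d\ge2$ this function is not quadratic on finitely many polyhedra. The polyhedral description in Leövey-Römisch 18 therefore needs an additional hypothesis.

The jumps, however, always lie on hyperplanes. Let $K_\nu=\nu+[-1,1]^d$ for $\nu\in\mathbb Z^d$. Let $\chi_\nu=\chi(\cdot-\nu)$ be a smooth partition of unity of product form, with $\chi_\nu$ supported in the interior of $K_\nu$. Let $\mathcal A\subset\mathbb R^d\setminus\{0\}$ be finite.

We write $f\in\mathcal F_1(\mathcal A)$ if there are $M$ and $C$ with the following property. Each $K_\nu$ is cut by at most $M$ hyperplanes with normals in $\mathcal A$, and on each open cell $f$ agrees with a function $g:K_\nu\to\mathbb R$ whose supremum norm and Lipschitz constant are at most $C(1+|\nu|)^2$. We write $f\in\mathcal F_\infty(\mathcal A)$ if the $g$ can be chosen smooth, with $|\partial^\beta g|\le C_\beta(1+|\nu|)^2$ for every $\beta$.

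**Proposition 1.** *Assume (B1)–(B3). There is a finite set $\mathcal A$, independent of $x\in X$, such that $f\in\mathcal F_1(\mathcal A)$. If $q_1$ is constant, $\mathcal A$ can be chosen so that $f\in\mathcal F_\infty(\mathcal A)$. It can be taken rational if $q$ and $h$ have rational coefficients.*

*Proof.* Put $t(\xi)=h(\xi)-Vx$. For each maximal independent set $B$ of rows of $W$, fix a rational matrix $M_B$ with $W_BM_Bt=t_B$ for all $t$. By linear programming duality, the polyhedra

$$D_B=\{\xi: WM_Bt(\xi)\le t(\xi),\ q(\xi)\in W_B^\top\mathbb R^B_-\}$$

cover $\mathbb R^d$, and $M_Bt(\xi)$ solves the relaxation on $D_B$.

A feasible, bounded mixed-integer program with rational matrix attains its infimum (Meyer 74). Moreover, each solution of the relaxation is within a distance depending only on $W$ of a mixed-integer solution (Cook-Gerards-Schrijver-Tardos 86; see Paat-Weismantel-Weltge 20 for real right-hand sides).

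So there is $r_0$ such that, on $K_\nu\cap D_B$, an optimal $y_2$ lies in the set $Y_{\nu B}$ of integer vectors within $r_0$ of the second block of $M_Bt(\nu)$. These sets have bounded cardinality, and their elements are $O(1+|\nu|)$. On $K_\nu\cap D_B$,

$$f(\xi)=\langle c,x\rangle+\min\big\{\langle q_2(\xi),y_2\rangle+\Phi_1(q_1(\xi),t(\xi)-W_2y_2):\ y_2\in Y_{\nu B},\ G(t(\xi)-W_2y_2)\ge0\big\},$$

where $\Phi_1$ is the value function of the linear program in $y_1$.

Cut $K_\nu$ along the inequalities defining the $D_B$ and along the displayed feasibility conditions. On each cell, $f$ is the minimum of a fixed family of functions. The function $\Phi_1$ is bilinear on finitely many closed polyhedra covering its convex domain, so its local Lipschitz constant grows linearly. Extend it in $t$ by composing with the metric projection onto $\{Gt\ge0\}$. This proves $f\in\mathcal F_1(\mathcal A)$.

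If $q_1$ is constant, then $\Phi_1(q_1,t)=\max_v\langle v,t\rangle$ on its domain, where $v$ runs over the vertices of $\{v\le0:W_1^\top v=q_1\}$. For each $B$, cut also where two of the affine functions

$$\langle q_2(\xi),y_2\rangle+\langle v,t(\xi)-W_2y_2\rangle,\qquad y_2\in Y_{\nu B},$$

with nonconstant difference coincide. The normal depends only on $v-v'$ and $y_2-y_2'$, and $|y_2-y_2'|\le2r_0$. Thus finitely many normals occur, and $f$ is affine on each cell. For rational data all normals are rational. ∎

**Lemma 1.** *Every $f\in\mathcal F_1(\mathcal A)$ is almost everywhere a sum, over $\nu$, of boundedly many terms*

$$\psi\prod_{a\in I}\mathbf 1\{\langle a,\xi\rangle>t_a\}.\tag{2}$$

*Here $I\subseteq\mathcal A$ is linearly independent, and $\psi$ is supported in $K_\nu$ with Lipschitz norm $O((1+|\nu|)^2)$. For $f\in\mathcal F_\infty(\mathcal A)$, each derivative of $\psi$ obeys such a bound.*

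*Proof.* Multiply by $\chi_\nu$ and expand the cell indicators into products of functions $H_i=\mathbf 1\{\ell_i>0\}$ with affine $\ell_i$. If the normals in a product are dependent, some nontrivial combination $\sum\lambda_i\ell_i$ is a nonpositive constant. Then

$$\prod_{\lambda_i>0}H_i\prod_{\lambda_i<0}(1-H_i)=0\quad\text{a.e.}$$

This relation (Varchenko-Gel'fand 87) expresses the product through shorter ones. Induction finishes the proof. ∎

## 3. Transformations, ANOVA decomposition and Sobolev spaces

Suppose the random data are $\bar\xi+AQ\xi$, where $Q$ is orthogonal and $\xi$ has a product density $\rho=\prod_j\rho_j$. After absorbing $\bar\xi$ and $A$ into $q$ and $h$, the integrand is $f\circ Q$. For normal data with covariance $\Sigma$, this covers two situations.

- With $A=I$ and marginal variances $\lambda_j$, it is the principal component factorization of $\Sigma=Q\,\mathrm{diag}(\lambda_j)Q^\top$.
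- With $AA^\top=\Sigma$ and standard normal $\rho$, the matrix $AQ$ runs through all square factorizations of a fixed nonsingular $\Sigma$.

"Almost every $Q$" and $\mathbb E_Q$ refer to normalized Haar measure.

Let $\mathfrak D=\{1,\dots,d\}$. For $u\subseteq\mathfrak D$ put $-u=\mathfrak D\setminus u$, $\rho_u=\prod_{j\in u}\rho_j$ and $\partial^u=\prod_{j\in u}\partial_j$. We identify $\mathbb R^u$ with a coordinate subspace and write $\xi=(\eta,\zeta)\in\mathbb R^u\times\mathbb R^{-u}$. Derivatives are distributional.

The ANOVA terms of $f\in L_{2,\rho}$ are given by

$$P_{-u}f(\eta)=\int f(\eta,\zeta)\rho_{-u}(\zeta)\,d\zeta=\sum_{v\subseteq u}f_v,\qquad f_u=\sum_{v\subseteq u}(-1)^{|u|-|v|}P_{-v}f .\tag{3}$$

They are orthogonal, and $\partial^uf_u=\partial^uP_{-u}f$. The mixed first derivatives of $f_u$ are the $\partial^vf_u$ with $v\subseteq u$. With $\sigma^2(f)$ the variance, the effective dimension $d_S(\varepsilon)$ is the least $k$ such that $\sum_{|u|>k}\|f_u\|_{2,\rho}^2\le\varepsilon\sigma^2(f)$.

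For $\tau\ge0$ let $H^\tau$ be the usual $L_2$ Sobolev space. Let $\mathcal H^\tau$ consist of all $g$ for which $\|\chi_\nu g\|_{H^\tau}$ grows at most polynomially in $\nu$. This space contains $H^\tau$ and is stable under multiplication by polynomials. If $g$ and its first derivatives lie in $\mathcal H^\tau$, then $g\in\mathcal H^{\tau+1}$. Elements of $\mathcal H^0$ are square integrable against every bounded, rapidly decreasing weight.

## 4. ANOVA terms of general mixed-integer integrands

**Assumption:**

**(S)** Every $\rho_j$ is a Schwartz function.

**Theorem 1.** *Let $d\ge3$.*

*(a) Assume (B1)–(B3) and (S), and fix $x\in X$. For almost every $Q$,*

$$(f\circ Q)_u\in\mathcal H^{1+(d-|u|)/2}\qquad(1\le|u|\le d-2).$$

*In particular, all ANOVA terms of order $|u|\le(d+2)/3$ have all mixed first derivatives in $L_{2,\rho}$.*

*(b) Let $f$ be the integrand of Example 1, let the marginals be centered normal, and let $Q$ have no zero entry. Then $\partial^u(f\circ Q)_u$ is not locally square integrable for any $u$ with $|u|>(d+2)/3$.*

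The following lemma is a weighted form of the classical $L_2$ smoothing estimate for Radon transforms (Smith-Solmon 75, Strichartz 81).

**Lemma 2.** *Let $1\le k=|u|<d$, let $g\in\mathcal H^0(\mathbb R^d)$, and let $\phi$ be a Schwartz function on $\mathbb R^{-u}$. For almost every $Q$, the function*

$$R_Q(g,\phi)(\eta)=\int g(Q(\eta,\zeta))\phi(\zeta)\,d\zeta$$

*belongs to $\mathcal H^{(d-k)/2}$.*

*Proof.* Write $g=(1+|\xi|^2)^Ng_0$ with $g_0\in L_2$, and expand $(1+|\eta|^2+|\zeta|^2)^N$. Powers of $|\zeta|^2$ are absorbed into $\phi$, and polynomials in $\eta$ preserve $\mathcal H^\tau$. So we may assume $g\in L_2$.

Then $R_Q(g,\phi)\in L_2$. Plancherel's theorem in $\zeta$ and the Cauchy–Schwarz inequality give

$$|\widehat{R_Q(g,\phi)}(\omega)|^2\le C\int|\hat g(Q(\omega,\omega'))|^2\,|\hat\phi(-\omega')|\,d\omega'.$$

Let $\Theta(r)$ be the mean of $|\hat g|^2$ on the sphere of radius $r$. Averaging over $Q$ yields

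$$\mathbb E_Q\int|\omega|^{d-k}|\widehat{R_Q(g,\phi)}|^2d\omega\le C\int|\hat\phi(-\omega')|\int_0^\infty t^{d-1}\,\Theta\big(\sqrt{t^2+|\omega'|^2}\big)\,dt\,d\omega'.$$

With $r^2=t^2+|\omega'|^2$ we have $t^{d-1}dt\le r^{d-1}dr$. The inner integral is therefore at most $C\|g\|_2^2$, and the expectation is finite. ∎

*Proof of Theorem 1.* (a) We must gain one derivative over Lemma 2 in spite of the jumps.

*Step 1: reduction to at most two jumps per term.* Let $H_i=\mathbf 1\{\ell_i>0\}$, $i=1,2,3$, be three factors of a term (2), and put

$$\vartheta_i=\frac{(\ell_i)_+}{|\ell_1|+|\ell_2|+|\ell_3|}.$$

Then

$$H_1H_2H_3=\vartheta_1H_2H_3+\vartheta_2H_1H_3+\vartheta_3H_1H_2\quad\text{a.e.}$$

We have $0\le\vartheta_i\le1$ and $|\nabla\vartheta_i|\le C/(|\ell_1|+|\ell_2|+|\ell_3|)$. The normals are independent, so the denominator vanishes on an affine subspace of codimension three. Hence the gradient bound is square integrable on $K_\nu$, uniformly in $\nu$ and in the offsets. Almost every coordinate line misses that subspace, so $\vartheta_i\in H^1(K_\nu)$.

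Products of bounded $H^1$ functions are in $H^1$. Repeating the identity therefore leaves terms (2) with $|I|\le2$ and $\|\psi\|_{H^1}=O((1+|\nu|)^2)$. Collecting the terms with equal $I$, we obtain

$$f=\sum_{|I|\le2}f^I,\qquad f^I\in\mathcal H^0,\qquad \partial_wf^I\in\mathcal H^0\ \text{ for all }w\in I^\perp .$$

*Step 2: differentiation along the jumps.* Let $k=|u|\le d-2$. Since $\dim I^\perp+(d-k)\ge d$, almost every $Q$ satisfies $Q^\top I^\perp+\mathbb R^{-u}=\mathbb R^d$. For $j\in u$ choose $w\in I^\perp$ and $w'\in\mathbb R^{-u}$ with $Q^\top w=e_j+w'$. Integration by parts in $\zeta$ gives

$$\partial_jP_{-u}(f^I\circ Q)=R_Q(\partial_wf^I,\rho_{-u})+R_Q(f^I,\partial_{w'}\rho_{-u}).$$

Expand $w$ and $w'$ in fixed bases. The right-hand side becomes a linear combination of finitely many $R_Q(g,\phi)$ in which $g$ and $\phi$ do not depend on $Q$. By Lemma 2, $P_{-u}(f\circ Q)$ and its first derivatives lie in $\mathcal H^{(d-k)/2}$ for almost every $Q$.

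Formula (3) now gives the first assertion. The second follows because an integer $k\le(d+2)/3$ satisfies both $k\le d-2$ and $k\le1+(d-k)/2$.

(b) Let $k=|u|$. For $k<d$, applying $P_{-u}$ to the rotated sum in (1) convolves each summand with a nondegenerate normal density, so the result is smooth. For $k=d$, that sum is smooth near all but finitely many points of the unit sphere.

The projection of $(1-|\xi|^2)_+$ is $g(1-|\eta|^2)$. Scaling $\zeta$ by $\sqrt t$ shows that

$$g(t)=t_+^{1+(d-k)/2}g_0(t),\qquad g_0\text{ smooth},\quad g_0(0)>0.$$

Near a generic point of the unit sphere in $\mathbb R^u$, the derivative $\partial^u(f\circ Q)_u$ thus differs by a smooth function from

$$-g^{(k)}(1-|\eta|^2)\prod_{j\in u}(-2\eta_j).$$

This is square integrable there only if $1+(d-k)/2-k>-1/2$, that is, $3k\le d+2$. ∎

Slightly below the threshold there is a bound that uses nothing about the model except the variance.

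**Theorem 2.** *Let $\rho$ be standard normal, let $f\in L_{2,\rho}$ be arbitrary, and let $1\le k\le d/3$. Then*

$$\mathbb E_Q\sum_{|u|=k}\ \max_{v\subseteq u}\|\partial^v(f\circ Q)_u\|_{2,\rho}^2\le(8e)^k\,\sigma^2(f).$$

*For $d/3<k\le d$, the left-hand side is infinite if $f$ is the indicator of the unit ball.*

*Proof.* Let $f^{[l]}$ be the component of $f$ of Hermite degree $l$. Such components correspond isometrically to symmetric tensors in $(\mathbb R^d)^{\otimes l}$. For an orthogonal projection $\Pi$, conditional expectation given $\Pi\xi$ acts on them as $\Pi^{\otimes l}$ (Janson 97, Chapter 4).

Let $\Pi$ project onto $Q\mathbb R^u$ and put $T=\mathbb E_Q\Pi^{\otimes l}$. For a unit vector $z$, the variable $|\Pi z|^2$ has the beta distribution with parameters $k/2$ and $(d-k)/2$. Thus

$$\beta_l:=\mathbb E|\Pi z|^l=\frac{\Gamma(\frac{k+l}2)\Gamma(\frac d2)}{\Gamma(\frac k2)\Gamma(\frac{d+l}2)} .$$

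Since $T$ is symmetric, independent copies $\Pi_1,\dots,\Pi_N$ give

$$\|T\|^N=\|T^N\|\le\mathbb E\|\Pi_N\cdots\Pi_1\|^l\le d^{l/2}\sum_{j=1}^d\mathbb E|\Pi_N\cdots\Pi_1e_j|^l=d^{l/2+1}\beta_l^N .$$

Taking roots and letting $N\to\infty$ shows $\|T\|\le\beta_l$. Together with orthogonality of the ANOVA terms, this yields

$$\mathbb E_Q\sum_{|u|=k}\|(f^{[l]}\circ Q)_u\|_{2,\rho}^2\le\min\Big\{1,\binom dk\beta_l\Big\}\|f^{[l]}\|_{2,\rho}^2 .$$

The term indexed by $u$ contains the Hermite multi-indices $\gamma$ with support exactly $u$. Applying $\partial^v$ preserves their orthogonality and multiplies squared norms by $\prod_{j\in v}\gamma_j\le(|\gamma|/k)^k$. It remains to show

$$(l/k)^k\min\Big\{1,\binom dk\beta_l\Big\}\le(8e)^k .$$

This is clear for $l\le2k$, so let $l>2k$. The inequality of arithmetic and geometric means gives

$$\binom dk\beta_{2k}=\binom dk\prod_{i=0}^{k-1}\frac{k+2i}{d+2i}\le\frac{(2k)^k}{k!}\le(2e)^k.$$

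By log-convexity of $\Gamma$, the ratio $\beta_l/\beta_{2k}$ decreases in $d$. At $d=3k$ it equals

$$\prod_{i=0}^{k-1}\frac{3k+2i}{l+k+2i}\le(4k/l)^k .$$

These two estimates prove the bound.

For the ball, repeat the proof of Theorem 1(b) with exponent $(d-k)/2$. Square integrability then requires $3k\le d$. ∎

## 5. ANOVA terms of polyhedral integrands

We turn to $f\in\mathcal F_\infty(\mathcal A)$. By Proposition 1, this includes all models satisfying (B1)–(B3) with constant $q_1$, in particular pure integer recourse.

**Example 2.** Let $d\ge3$, let $\rho$ be standard normal, and let

$$f(\xi)=\big\lceil\max\{\xi_1+2\xi_2,\,2\xi_1+\xi_2\}+\xi_3+\dots+\xi_d\big\rceil .$$

This is the value of a program with one integer variable and two constraints. None of its jump hyperplanes is parallel to a coordinate axis. Nevertheless,

$$P_{-\{1,2\}}f=g(\max\{\xi_1+2\xi_2,2\xi_1+\xi_2\}),$$

where $g(t)=\mathbb E\lceil t+\xi_3+\dots+\xi_d\rceil$ is smooth with $g'>0$. Hence $\partial_1\partial_2f_{\{1,2\}}$ has a singular part on the diagonal. When jumps are present, the condition on facets does not even suffice for order two.

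For $b\ne0$ let $S(b)=\{j:b_j\ne0\}$. Let $\kappa(b)$ be the least number of elements of $\mathcal A$ whose span contains $b$, with $\kappa(b)=\infty$ outside the span of $\mathcal A$. Fix $s\in\{1,2,\dots,\infty\}$, a nonempty $u\subseteq\mathfrak D$, and a multi-index $\alpha$ supported in $u$.

**Assumptions:**

**(D$_s$)** Each $\rho_j$ has a finite fourth moment. Its derivatives up to order $s$ are finite signed measures whose total variations have finite second moments.

**(G)** For all $b\in\mathbb R^d\setminus\{0\}$, with $\infty\cdot0=0$,

$$\sum_{j\in S(b)}\alpha_j<\kappa(b)+s\,|S(b)\setminus u| .$$

Normal densities satisfy (D$_\infty$). All log-concave densities, including uniform and exponential ones, satisfy (D$_1$).

**Theorem 3.** *(a) Assume (G) and (D$_s$), and let $f\in\mathcal F_\infty(\mathcal A)$. For all $v\subseteq u$ and $\beta\le\alpha$, the derivative $\partial^\beta f_v$ is a function bounded by $C(1+|\xi|)^2$. It belongs to $\mathcal H^\tau$ for every $\tau<1/2$.*

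*(b) If (G) fails, there are $I\subseteq\mathcal A$ and a density satisfying (D$_s$) such that one of these derivatives is not locally integrable for*

$$f(\xi)=\min\{y\in\mathbb Z:\ y\ge\langle a,\xi\rangle\ \text{ for all } a\in I\}.$$

*This $f$ satisfies (B1)–(B3) and lies in $\mathcal F_\infty(\mathcal A)$. If $s=\infty$, any normal marginals will do.*

The proof uses the differentiation calculus of box splines (de Boor-Höllig-Riemenschneider 93) and a known algebraic fact (de Boor-Dyn-Ron 91, Ardila-Postnikov 10). We include its deletion–contraction proof.

Let $Z$ be a finite list of linear forms on a finite-dimensional space $L$, and let $N_Z(b)$ count those that do not vanish at $b$. For a polynomial $p$ on $L$, let $\deg_bp$ be the degree of $p(\omega+\lambda b)$ in $\lambda$, with $\deg_b0=-\infty$.

**Lemma 3.** *We have $\deg_bp<N_Z(b)$ for all $b\ne0$ if and only if $p$ is a linear combination of products $\prod_{w\in Y}w$ over sublists $Y$ such that $Z\setminus Y$ spans $L^*$.*

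*Proof.* Such a product has degree $N_Y(b)<N_Z(b)$ along $b$. For the converse we use induction on $|Z|$. The cases $L=0$ and $p=0$ are trivial. Otherwise $Z$ contains some $w\ne0$; put $Z'=Z\setminus\{w\}$.

Apply the induction hypothesis to the restrictions of $p$ and $Z'$ to $\ker w$. It gives a combination $p_0$ of products admissible for $Z$ with $p=p_0$ on $\ker w$. Thus $p-p_0=wp_1$, and $\deg_bp_1<N_{Z'}(b)$ for all $b\ne0$. Now apply the induction hypothesis to $p_1$ and $Z'$. ∎

*Proof of Theorem 3.* (a) If $s=\infty$, replace it by $|\alpha|+1$, which preserves (G). Condition (G) also passes to $(v,\beta)$ whenever $v\subseteq u$ and $\beta\le\alpha$ is supported in $v$. By (3) and Lemma 1, it suffices to treat $\partial^\alpha P_{-u}f^I$, where $f^I$ collects the terms (2) with one independent set $I$.

*Step 1: a convolution formula.* Let $\mathcal M$ be the space of signed Radon measures with $|\mu|(K_\nu)=O((1+|\nu|)^2)$. It is stable under convolution with finite measures having second moments.

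Let $E_w$ be the law of $w$ times a standard exponential variable. Then

$$(1+\partial_w)E_w=\delta_0 .\tag{4}$$

For a list $Z$ of vectors, let $E_Z$ be the convolution of the $E_w$, $w\in Z$.

Choose $w_a$, $a\in I$, with $\langle a',w_a\rangle=\delta_{aa'}$ for $a'\in I$. Let $Z_1$ contain each $w_a$ once, and each vector of a basis of $I^\perp$ exactly $|\alpha|+1$ times. In the coordinates given by these vectors, (2) is a smooth function times a tensor product of step functions. Differentiating along any sublist of $Z_1$ hits each step function at most once, so it maps $f^I$ into $\mathcal M$. By (4), $f^I=E_{Z_1}*\mu_1$ with $\mu_1\in\mathcal M$.

Let $\check\rho$ be the law of $(0,-\zeta)$, where $\zeta$ has density $\rho_{-u}$. Let $Z_2$ contain each $e_j$, $j\notin u$, exactly $s$ times. By (D$_s$) and (4), $\check\rho=E_{Z_2}*\mu_2$ for a finite signed measure $\mu_2$ with second moments. For the joint list $Z$ we obtain

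$$F(\eta,\zeta):=\int f^I(\eta,\zeta+\zeta')\rho_{-u}(\zeta')\,d\zeta',\qquad F=f^I*\check\rho=E_Z*\mu,\quad\mu\in\mathcal M .$$

*Step 2: differentiation.* Regard the vectors of $Z$ as linear forms. If $b\notin\operatorname{span}I$, then $N_Z(b)>|\alpha|$. If $b=\sum_{a\in I}\lambda_aa\ne0$, then

$$N_Z(b)=\#\{a:\lambda_a\ne0\}+s|S(b)\setminus u|\ge\kappa(b)+s|S(b)\setminus u| .$$

Since $\deg_b\omega^\alpha=\sum_{j\in S(b)}\alpha_j$, Lemma 3 applies by (G). So $\partial^\alpha$ is a combination of operators $\prod_{w\in Y}\partial_w$ for which $Z\setminus Y$ contains a basis $B$ of $\mathbb R^d$. By (4),

$$\partial^\alpha F=\sum_BE_B*\mu_B,\qquad\mu_B\in\mathcal M .$$

The density of $E_B$ is an exponential function restricted to a simplicial cone, and it is bounded by $Ce^{-c|\xi|}$. Each line meets the cone in an interval. Hence the variation of this density along any unit segment through $\xi$ obeys a bound of the same form.

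Consequently, for almost every $|\zeta|\le1$, the supremum and the variation of $\partial^\alpha F(\cdot,\zeta)$ on the cube around $\nu\in\mathbb Z^u$ are $O((1+|\nu|)^2)$.

*Step 3: restriction to $\zeta=0$.* This step is void if $u=\mathfrak D$. Translation of $\rho_{-u}$ is continuous in $L_1((1+|\zeta|)^2d\zeta)$. Hence $F(\cdot,\zeta)\to P_{-u}f^I$ locally in $L_1$ as $\zeta\to0$. Both bounds of Step 2 survive distributional limits, so they hold for $\partial^\alpha P_{-u}f^I$.

Finally, $g=\chi_\nu\partial^\alpha P_{-u}f^I$ satisfies

$$\|g(\cdot+z)-g\|_2^2\le2|z|\,\|g\|_\infty\,|Dg|(\mathbb R^u).$$

This bounds $\|g\|_{H^\tau}$ polynomially in $\nu$ for every $\tau<1/2$.

(b) Let (G) fail at $b$, and let $b^*$ be the projection of $b$ onto $\mathbb R^u$. Then $b^*\ne0$, and it lies in the span of $\kappa(b)$ elements of $\mathcal A$ and the $e_j$ with $j\in S(b)\setminus u$. A minimal subfamily $I\cup\{e_j:j\in J\}$ whose span contains $b^*$ is independent, and it satisfies

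$$I\ne\emptyset,\qquad N:=|I|+s|J|\le\sum_{j\in S(b^*)}\alpha_j .$$

If $s=\infty$, then $J=\emptyset$. Let $t_i$, $i\in I\cup J$, be the linear forms of this subfamily. By minimality, $\langle b^*,\xi\rangle=\sum\lambda_it_i$ with all $\lambda_i\ne0$.

For $j\in J$ take $\rho_j(z)$ proportional to $z^{s-1}e^{-z^2/2}\mathbf 1\{z>0\}$. Take the other marginals normal. Fix $0\le\phi\in C_c^\infty(\mathbb R^u)$ with $\phi(0)>0$. Complete the $t_i$ to a coordinate system and integrate out the additional coordinates. For $r>0$ this gives

$$\widehat{\phi P_{-u}f}(rb^*)=\widehat{T\Psi}(r\lambda),\qquad T(t)=\big\lceil\max_{i\in I}t_i\big\rceil\prod_{j\in J}t_j^{s-1}\mathbf 1\{t_j>0\},$$

where $\Psi\ge0$ is a Schwartz function with $\Psi(0)>0$.

Let $\gamma_i=1$ on $I$ and $\gamma_j=s$ on $J$, so that $|\gamma|=N$. We have

$$\big\lceil\max_{i\in I}t_i\big\rceil=\sum_{l\in\mathbb Z}\Big(\mathbf 1\{l\ge0\}-\prod_{i\in I}\mathbf 1\{t_i\le l\}\Big).$$

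Hence all $\partial^{\gamma'}T$ with $\gamma'\le\gamma$ are measures of polynomial growth. Moreover, $\partial^\gamma T=c_0\sum_l\delta_{(l\mathbf 1_I,0)}$ with $c_0\ne0$.

Expand $\partial^\gamma(T\Psi)$ by the Leibniz rule. Each term other than $\Psi\partial^\gamma T$ has a first partial derivative that is still a finite measure. Its Fourier transform at $r\lambda$ is therefore $O(1/r)$. Let $r\to\infty$ subject to $r\sum_{i\in I}\lambda_i\in2\pi\mathbb Z$. Then

$$(\mathrm ir)^N\lambda^\gamma\,\widehat{T\Psi}(r\lambda)\longrightarrow c_0\sum_l\Psi(l\mathbf 1_I,0)\ne0 .\tag{5}$$

Suppose all derivatives in (a) were locally integrable. Choose $\beta\le\alpha$ supported in $S(b^*)$ with $|\beta|=N$. By (3), $\partial^\beta(\phi P_{-u}f)\in L_1$. The Riemann–Lebesgue lemma gives $r^N\widehat{\phi P_{-u}f}(rb^*)\to0$, contradicting (5). ∎

Call $\mathcal A$ *in general position* if $\kappa(b)+|S(b)|>d$ for all $b\ne0$. Equivalently, for each independent $I\subseteq\mathcal A$, all maximal minors of the matrix with rows $a\in I$ are nonzero. The facet condition of Leövey-Römisch 18 is the case $|I|=1$.

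**Corollary 1.** *(a) For normal marginals, all terms of order at most $k$ of all $f\in\mathcal F_\infty(\mathcal A)$ have mixed first derivatives in $L_{2,\rho}$ if and only if*

$$\kappa(b)>|S(b)|\quad\text{whenever }1\le|S(b)|\le k .$$

*(b) Assume (D$_1$), let $\mathcal A$ be in general position, and let $f\in\mathcal F_\infty(\mathcal A)$. Then $f_u\in\mathcal H^\tau$ for all $\tau<d-|u|+\frac12$. All terms with $|u|\le d/2$ have mixed first derivatives in $L_{2,\rho}$.*

*(c) If $\mathcal A$ spans $\mathbb R^d$, then (G) fails whenever $|\alpha|>d-|u|$. In particular, the property in (a) fails for every $k>d/2$.*

*Proof.* Part (a) is Theorem 3 with $s=\infty$ and $\alpha$ the indicator vector of $u$. In (b), $\kappa(b)+|S(b)\setminus u|>d-|u|$, so (G) holds for all $|\alpha|\le d-|u|$.

For (c), choose a basis in $\mathcal A$. Let $Z$ be its $d$ coefficient functionals, restricted to $L=\mathbb R^u$. Then $\kappa(b)\le N_Z(b)$ on $L$. Under (G), Lemma 3 writes $\omega^\alpha$ as a combination of products of at most $d-|u|$ linear forms. Hence $|\alpha|\le d-|u|$. ∎

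Theorem 3 also recovers the earlier second order result under (D$_1$). If $f$ is continuous and quadratic on finitely many polyhedra, then $\partial_jf\in\mathcal F_\infty(\mathcal A)$. For $u=\{i,j\}\ne\mathfrak D$, the facet condition gives (G) with $\alpha=e_i$. So $\partial_i\partial_jf_u=\partial_iP_{-u}\partial_jf$ grows at most quadratically.

The normals of $f\circ Q$ form the set $Q^\top\mathcal A$, which does not depend on $x$.

**Proposition 2.** *The set $Q^\top\mathcal A$ is in general position for almost every $Q$. It is also in general position if $\mathcal A\subset\mathbb Q^d$ and $Q$ diagonalizes a rational covariance matrix whose characteristic polynomial is irreducible with the full symmetric Galois group.*

*Proof.* A uniformly rotated subspace almost surely meets a fixed subspace of complementary dimension only in $0$. This proves the first claim.

For the second, scale the eigenvectors $z_1,\dots,z_d$ so that $z_1\in\mathbb Q(\lambda_1)^d$, with $\lambda_1$ its eigenvalue, and the others are its conjugates. The Galois group permutes them arbitrarily. For independent $I$, the matrix $(\langle a,z_j\rangle)_{a\in I,j\in\mathfrak D}$ has a nonzero maximal minor. Up to sign, all other maximal minors are conjugates of this one. ∎

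## 6. RQMC error analysis

Take a $(t,m,d)$-net in base $p$ with $n=p^m$ points and fixed $t$, for instance Sobol' points. Apply nested uniform scrambling and then the inverse marginal distribution functions. Let $\operatorname{err}_n(g)$ be the root mean square error of the resulting equal-weight rule for $\int g\rho$.

Let $\mathsf E_{j,l}$ be conditional expectation in $\xi_j$ with respect to $p^l$ intervals of equal probability. Put $\mathsf E_{j,-1}=0$ and $\Delta_\ell=\prod_j(\mathsf E_{j,\ell_j}-\mathsf E_{j,\ell_j-1})$ for $\ell\in\mathbb N_0^d$. For $g\in L_{2,\rho}$, Owen 97, 98 proved

$$\operatorname{err}_n(g)^2=\frac1n\sum_{|\ell|>m-t}\Gamma_\ell\|\Delta_\ell g\|_{2,\rho}^2,\qquad0\le\Gamma_\ell\le\Gamma_*:=p^t\Big(\frac{p+1}{p-1}\Big)^d,\tag{6}$$

where $|\ell|=\sum_j\ell_j$ and $\Gamma_\ell$ does not depend on $g$. As in Dick-Pillichshammer 10, Chapter 13, we estimate the summands through mixed differences.

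**Theorem 4.** *Let the marginals be log-concave. If $f_u\in\mathcal H^\tau$ with $u\neq\emptyset$ and $\tau>0$, then for every $\delta>0$*

$$\operatorname{err}_n(f_u)=O\big(n^{-\min\{1,\ 1/2+\tau/|u|\}+\delta}\big).$$

*Consequently,*

$$\operatorname{err}_n(f)\le C(\delta,f)\,n^{-1+\delta}+\sqrt{\Gamma_*\varepsilon}\;\sigma(f)\,n^{-1/2}$$

*in each of the following cases:*

*(a) $f$ is the rotated integrand of Theorem 1(a), with $Q$ outside the exceptional null set, and $d_S(\varepsilon)\le\min\{d/2+1,\,d-2\}$;*

*(b) $f\in\mathcal F_\infty(\mathcal A)$ with $\mathcal A$ in general position, and $d_S(\varepsilon)\le(2d+1)/3$.*

*Proof.* Let $k=|u|$, and let $0<\theta<1/2$ satisfy $k\theta\le\tau$. Let $\square g(\eta,\eta')$ be the alternating sum of $g$ over the vertices of the box with opposite corners $\eta,\eta'\in\mathbb R^u$.

Only indices $\ell$ with support $u$ contribute to (6) for $f_u$. For such $\ell$, let $R$ run through the boxes of the product partition with levels $\ell_j-1$, $j\in u$. Each has probability $\pi_\ell=p^{k-|\ell|}$. By Jensen's inequality,

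$$\|\Delta_\ell f_u\|_{2,\rho}^2\le\Big\|\prod_{j\in u}(I-\mathsf E_{j,\ell_j-1})f_u\Big\|_{2,\rho}^2\le\frac1{\pi_\ell}\sum_R\int_R\int_R|\square f_u|^2\rho_u(\eta)\rho_u(\eta')\,d\eta\,d\eta' .$$

Log-concavity gives $\rho_u(\eta)\le Ce^{-c|\eta|}$. It also gives $\int_z^{z'}\rho_j\ge(z'-z)\sqrt{\rho_j(z)\rho_j(z')}$ for $z<z'$, and hence

$$\sqrt{\rho_u(\eta)\rho_u(\eta')}\,\prod_{j\in u}|\eta_j-\eta'_j|\le\pi_\ell\qquad\text{on }R\times R .$$

Raise this to the power $1+2\theta$. Since $\theta<1/2$, we obtain $\|\Delta_\ell f_u\|_{2,\rho}^2\le C\pi_\ell^{2\theta}[f_u]^2$, where for some $c'>0$

$$[g]^2=\iint\frac{|\square g(\eta,\eta')|^2\,e^{-c'(|\eta|+|\eta'|)}}{\prod_{j\in u}|\eta_j-\eta_j'|^{1+2\theta}}\,d\eta\,d\eta' .$$

If $\square(\chi_\nu f_u)\ne0$, some vertex lies in the cube around $\nu$, so $|\eta|+|\eta'|\ge|\nu|-\sqrt k$. Plancherel's theorem now yields

$$[\chi_\nu f_u]^2\le Ce^{-c'|\nu|}\int\prod_{j\in u}|\omega_j|^{2\theta}\,|\widehat{\chi_\nu f_u}|^2\,d\omega\le Ce^{-c'|\nu|}\|\chi_\nu f_u\|_{H^\tau}^2 .$$

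By the triangle inequality, $[f_u]<\infty$. Thus (6) gives $\operatorname{err}_n(f_u)^2=O(n^{-1-2\theta}(\log n)^{k-1})$, which proves the first claim.

In case (a), Theorem 1 gives $\tau/k\ge1/2$ for all orders $k\le d_S(\varepsilon)$. In case (b), Corollary 1(b) allows any $\tau/k<1/2$ for these orders. By (6), the remaining terms contribute at most $\Gamma_*\varepsilon\sigma^2(f)/n$ to the squared error. ∎

## 7. Conclusions

- Under (B1)–(B3), with normal inputs, $d\ge3$ and a fixed decision, the largest order up to which square integrable mixed first derivatives are guaranteed for almost every rotation is $\lfloor(d+2)/3\rfloor$. For deterministic continuous recourse costs it is $\lfloor d/2\rfloor$. At $d=200$, the dimension of the application in Leövey-Römisch 18, these orders are $67$ and $100$.
- The exceptional rotations in Theorem 1 may depend on the first-stage decision. Those in Proposition 2 do not.
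- Only the constant in Theorem 2 is shown to be independent of $d$. We do not claim that the ranges in Theorem 4 are optimal, and the bound on the effective dimension remains a hypothesis there.
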